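# Input-to-state stability from the asymptotic gain property for subcritical semilinear systems on unbounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironchenko and Wirth characterized input-to-state stability (ISS) of infinite-dimensional systems by the uniform limit property, uniform local stability and bounded reachability sets. We remove the uniformity in convergence times and reachability bounds for a class of systems without compactness. These are semilinear equations on Hilbert spaces with additive, essentially bounded inputs. Their nonlinearities are differentiable at the origin, spatially local and subcritical, and the translates of their coefficients form a relatively compact set. Such a system is ISS if and only if three conditions hold: it and its limit systems at spatial infinity are forward complete with a common asymptotic gain, it is Lyapunov stable for zero input, and its linearization is quasi-compact. For forward complete translation-invariant systems of this class, ISS is equivalent to the asymptotic gain property together with exponential stability of the linearization, and also to the uniform limit property alone. The results cover wave and reaction–diffusion equations on $\mathbb R^3$ with subcubic nonlinearities, and lattice networks on $\ell^2$.

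## I. Introduction

Input-to-state stability [1] is defined by an estimate that is uniform over initial states and inputs. For forward complete ordinary differential equations, Sontag and Wang [2] showed that this uniformity is automatic:
$$\mathrm{ISS}\iff \mathrm{AG}\wedge\text{0-ULS}.\tag{1}$$
The asymptotic gain property (AG) bounds the upper limit of each trajectory and says nothing about transients. The property 0-ULS is Lyapunov stability for zero input.

Mironchenko and Wirth [3] found the counterpart of (1) for general infinite-dimensional systems:
$$\mathrm{ISS}\iff \mathrm{ULIM}\wedge\mathrm{ULS}\wedge\mathrm{BRS}.\tag{2}$$
The uniform limit property (ULIM) and boundedness of reachability sets (BRS) both require estimates on whole balls of initial states. Counterexamples in [3] show that AG cannot take their place, even if the undisturbed system is uniformly globally asymptotically stable.

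Later superposition theorems retain uniform hypotheses. This applies to the version with bounded sets of inputs [4, Theorem 2.7], to systems with outputs [5], and to delay systems [6]. Further gaps between uniform and non-uniform notions were found in [7], [8]. Asymptotic gain estimates with respect to attractors are studied in [9].

The proof of (1) uses compactness. A partial differential equation on an unbounded domain with a distributed disturbance has no such compactness, because the disturbance can create and sustain excitations arbitrarily far apart. Does AG still determine ISS there? If not, what is the obstruction?

We answer these questions for local, subcritical semilinear equations with additive inputs, as specified in Assumptions 1 and 2. *In this class, (1) becomes true once forward completeness and AG, with a common gain, are also required of the limit systems at infinity, and the linearization is required to be quasi-compact. These additions are necessary* (Theorem 2). A translation-invariant system is its own limit system. *For such a system ULIM and BRS can be replaced by AG and exponential stability of the linearization. Alternatively, both ULS and BRS can be deleted from (2)* (Theorem 3).

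Our tools come from concentration-compactness [10]. The locality assumption is a splitting property in the spirit of Brezis and Lieb [11]. Profile decompositions relative to a group are developed in [12]. Their use to obtain uniform bounds from statements about individual solutions follows Bahouri and Gérard [13]. Limit systems are nonlinear analogues of limit operators [14].

Two further arguments handle persistent inputs. First, all profiles of a solution share the power of one input, which bounds their total mean energy independently of the initial state. Second, infinitely many profiles can be reassembled into one solution, so AG forces them to have a common settling time.

Section II introduces the system class. Section III states the main results and reduces them to statements proved in Section IV. Section V gives applications, and Section VI contains counterexamples.

## II. Preliminaries

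**Notation.** All spaces are real. We write $|\cdot|$ for their norms and $\rightharpoonup$ for weak convergence. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We set $(T*f)(t)=\int_0^tT(t-\sigma)f(\sigma)\,d\sigma$. In a countable group, $g_n\to\infty$ means that $g_n$ eventually leaves every finite set.

### A. The system class

We consider a family of systems
$$\Sigma_q:\qquad \dot x=Ax+F_q(x)+B_qd,\qquad q\in P.\tag{3}$$
In applications, $q$ lists the coefficients of an equation, and $P$ is the closure of the set of translates of one such list.

**Assumption 1.** The state space $X$ and the space of input values $D$ are separable Hilbert spaces, and $X$ is continuously embedded in a Banach space $Y$. The operator $A$ generates a $C_0$-semigroup $T$ on $X$. It extends to a $C_0$-semigroup on $Y$, and for some $c>0$ and $\alpha\in[0,1)$,
$$\|T(t)\|_{L(Y,X)}\le ct^{-\alpha},\qquad 0<t\le1.$$
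A countably infinite group $G$ acts by linear isometries on $D$ and, compatibly, on $X$ and $Y$. It commutes with $T$. If $g_n\to\infty$, then $g_nx\rightharpoonup0$ and $g_nv\rightharpoonup0$ for all $x\in X$ and $v\in D$.

The choice $Y=X$, $\alpha=0$ is allowed, so no smoothing is required. A bounded sequence $(w_n)$ in $X$ is called *vanishing* if $g_nw_n\rightharpoonup0$ for every sequence $(g_n)$ in $G$.

**Assumption 2.** $P$ is a compact metric space on which $G$ acts by homeomorphisms. The maps $F_q:X\to Y$ and $B_q\in L(D,X)$ satisfy the following conditions, in which $(q_n)$ is an arbitrary sequence in $P$.

1. *Covariance.* $F_{gq}(gx)=gF_q(x)$ and $B_{gq}g=gB_q$. For fixed $x$ and $v$, the vectors $F_q(x)$, $B_qv$ and $B_q^*x$ are continuous in $q$.
2. *Regularity.* $F_q(0)=0$, and $F_q$ is Lipschitz on bounded sets, uniformly in $q$. There are $L_q\in L(X,Y)$ with $F_q(x)-L_qx=o(|x|)$ as $x\to0$, uniformly in $q$.
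3. *Locality.* If $w_n\rightharpoonup0$ in $X$, then $F_{q_n}(w_n)\rightharpoonup0$ in $Y$, and for each $x\in X$,
$$F_{q_n}(x+w_n)-F_{q_n}(x)-F_{q_n}(w_n)\to0\quad\text{in }Y.$$
4. *Subcriticality.* If $(w_n)$ is vanishing, then $F_{q_n}(w_n)-L_{q_n}w_n\to0$ in $Y$.

Both assumptions are in force in Sections II–IV. By the uniform boundedness principle, $b:=\sup_q\|B_q\|<\infty$. Moreover, $F_q(\varepsilon x)/\varepsilon\to L_qx$ as $\varepsilon\to0$, uniformly in $q$ and in bounded $x$. Hence the $L_q$ are uniformly bounded, covariant and strongly continuous in $q$, and $w_n\rightharpoonup0$ implies $L_{q_n}w_n\rightharpoonup0$.

Inputs belong to $\mathcal U=L^\infty(\mathbb R_+,D)$, with norm $\|d\|$. We regard data $z=(x,d)\in Z:=X\times\mathcal U$ also as elements of the separable Hilbert space
$$H=X\times L^2(\mathbb R_+,e^{-t}dt;D).$$
Weak convergence of data refers to $H$. For sequences bounded in $Z$, it means weak convergence of the states and weak-* convergence of the inputs. The group acts isometrically on $H$, and $g_nz\rightharpoonup0$ if $g_n\to\infty$.

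Let $\phi_q(t,z)=\phi_q(t,x,d)$ be the maximal mild solution of (3), continuous in $X$. It is unique, and it is global if it is bounded. Covariance gives $\phi_{gq}(t,gz)=g\phi_q(t,z)$.

Replacing $F_q$ by $L_q$ gives the *linearization*. Its zero-input solutions form a $C_0$-semigroup $S_q$ on $X$, and its solution with data $z$ is
$$\Lambda_q(t,z)=S_q(t)x+(S_q*B_qd)(t).$$

**Definition 1.** Fix $p\in P$. Let $P_\infty$ be the set of limits of sequences $g_np$ with $g_n\to\infty$. The systems $\Sigma_q$, $q\in P_\infty$, are the *limit systems* of $\Sigma_p$. We call $\Sigma_p$ *invariant* if $P=\{p\}$.

The set $P_\infty$ is nonempty, compact and $G$-invariant.

### B. Stability notions

We use the notions of [3], some in equivalent forms. Each includes forward completeness, that is, global existence of all solutions.

**Definition 2.** A system with solution map $\phi$ is

- *ISS* if $|\phi(t,x,d)|\le\beta(|x|,t)+\gamma(\|d\|)$ for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and all $t,x,d$;
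- *ULS* if $\sup_t|\phi(t,x,d)|\to0$ as $|x|+\|d\|\to0$, and *0-ULS* if this holds for $d=0$;
- *0-UAS* if it is 0-ULS and $\sup_{|x|\le\rho}|\phi(t,x,0)|\to0$ as $t\to\infty$, for some $\rho>0$;
- *BRS* if $\phi$ is bounded on bounded subsets of $\mathbb R_+\times Z$;
- *UGB* if $\sup_t|\phi(t,z)|$ is bounded on bounded subsets of $Z$;
- *AG* with gain $\gamma\in\mathcal K_\infty$ if $\limsup_{t\to\infty}|\phi(t,x,d)|\le\gamma(\|d\|)$ for all $x,d$;
- *LIM* if the same holds with $\inf_{t\ge0}$ in place of the upper limit;
- *ULIM* if there is $\gamma\in\mathcal K_\infty$ such that for all $r,\varepsilon>0$ there is $\tau$ with $\min_{t\le\tau}|\phi(t,x,d)|\le\varepsilon+\gamma(\|d\|)$ for all $|x|\le r$ and $d\in\mathcal U$.

A semigroup $S$ is *quasi-compact* if $\|S(t)-K\|<1$ for some $t>0$ and some compact operator $K$. By [15, Section V.3], there are then $M,\lambda>0$ and a finite-rank projection $\Pi$, commuting with $S$, such that
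$$\|S(t)(I-\Pi)\|\le Me^{-\lambda t},\qquad t\ge0.\tag{4}$$
Here $\Pi$ is the spectral projection of the complexified generator for the closed right half-plane, which is a real operator.

### C. Approximate solutions

The *defect* of $\eta\in C([0,\tau],X)$ for the system $\Sigma_q$ and the data $(x,d)$ is
$$\Delta=\max_{t\le\tau}\big|\eta(t)-T(t)x-\big(T*(F_q(\eta)+B_qd)\big)(t)\big|.$$
To estimate defects, we repeatedly use the following consequence of Hölder's inequality. If $f_n$ is bounded in $L^\infty([0,\tau],Y)$ and $f_n\to0$ almost everywhere, then $T*f_n\to0$ in $C([0,\tau],X)$.

**Lemma 1.** For $R,\tau>0$ there is $\kappa>0$, independent of $q$ and $z$, with the following property. Let $|\eta|\le R$ on $[0,\tau]$. Suppose that $\kappa\Delta\le1$, or that $\phi_q(\cdot,z)$ exists and is bounded by $R$ on $[0,\tau]$. Then this solution exists on $[0,\tau]$ and
$$\max_{t\le\tau}|\phi_q(t,z)-\eta(t)|\le\kappa\Delta.$$
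The same holds for the linearization.

*Proof.* Let $\pi$ be the radial retraction onto the ball of radius $R+1$. The maps $F_q\circ\pi$ have a common global Lipschitz constant. Since $t^{-\alpha}$ is integrable, the Picard map of the equation with this nonlinearity is a $\frac12$-contraction in the norm $\max_{t\le\tau}e^{-\mu t}|\eta(t)|$, for some $\mu=\mu(R,\tau)$. Its fixed point is therefore within $2e^{\mu\tau}\Delta$ of $\eta$. Put $\kappa=2e^{\mu\tau}$. Under either hypothesis, the fixed point solves (3). ∎

We record three consequences. Taking $\eta=S_q(\cdot)x$ gives
$$\max_{t\le\tau}|\phi_q(t,x,0)-S_q(t)x|=o(|x|)\quad\text{uniformly in }q.\tag{5}$$
Taking $\eta=\phi_q(\cdot,z)$ shows that, on each compact interval of existence of this solution,
$$q_n\to q\quad\Longrightarrow\quad\phi_{q_n}(\cdot,z)\to\phi_q(\cdot,z)\ \text{ uniformly}.\tag{6}$$
Likewise $S_{q_n}(t)x\to S_q(t)x$.

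Finally, suppose that $\|S_q(t)\|\le Me^{-\lambda t}$ for all $q$ in some subset of $P$. Apply (5) with $Me^{-\lambda\tau}\le1/4$ and iterate. This yields $\delta_0,M_0,\lambda_0>0$ such that, for these $q$,
$$|\phi_q(t,x,0)|\le M_0e^{-\lambda_0t}|x|,\qquad |x|\le\delta_0,\ t\ge0.\tag{7}$$

## III. Motivation and main result

Our starting point is the following result, which holds for all abstract control systems in the sense of [3].

**Theorem 1** ([3, Theorem 5]). *A forward complete control system is ISS if and only if it is ULIM, ULS and BRS.*

In that generality, one cannot omit ULS or BRS, or replace ULIM by AG; see [3] and [4, Section 2.1]. For (3) we have the following criterion.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p\in P$. Then $\Sigma_p$ is ISS if and only if the following conditions hold.*

*(a) $\Sigma_p$ and all its limit systems are forward complete and AG with a common gain.*

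*(b) $\Sigma_p$ is 0-ULS.*

*(c) The semigroup $S_p$ is quasi-compact.*

*Conditions (b) and (c) hold, in particular, if $S_p$ is exponentially stable.*

Condition (a) allows transient bounds and settling times to depend arbitrarily on the initial state, the input and the limit system.

*Proof.* We deduce the theorem from the results of Section IV.

Let $\Sigma_p$ be ISS. Then (b) is clear, and (c) follows from Lemma 5(i). Every $\Sigma_{gp}$ satisfies the same ISS estimate. By (6), so does every limit system on its intervals of existence. Hence the limit systems are forward complete, and (a) holds.

Conversely, assume (a)–(c). Proposition 4 gives BRS, and Proposition 5 gives the uniform hitting property (8). Lemma 2(ii) then gives ISS. The last assertion follows from (7). ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\Sigma_p$ be invariant and forward complete. The following statements are equivalent.*

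*(i) $\Sigma_p$ is ISS.*

*(ii) $\Sigma_p$ is AG and $S_p$ is exponentially stable.*

*(iii) $\Sigma_p$ is AG and 0-UAS.*

*(iv) $\Sigma_p$ is LIM, UGB and 0-UAS.*

*(v) $\Sigma_p$ is ULIM.*

*Proof.* Clearly (i) implies (iii)–(v). By Lemma 5(ii), it also implies (ii).

(ii) ⇒ (iii). This follows from (7).

(iii) ⇒ (i). The only limit system is $\Sigma_p$. Apply Lemma 5(i) and Theorem 2.

(iv) ⇒ (iii). Lemma 2(i) gives ULS. By [3, Lemma 4], ULS and UGB imply uniform global stability. Together with LIM, this implies AG [3, Remark 5].

(v) ⇒ (i). By Lemma 5(ii), $S_p$ is exponentially stable. Then (7) and Lemma 2(i) give ULS, and Proposition 4 gives BRS. Apply Theorem 1. ∎

## IV. Characterizations of ISS

### A. Local stability and hitting times

**Lemma 2.** (i) If $\Sigma_p$ is 0-UAS, then it is ULS.

(ii) Let $\Sigma_p$ be BRS and 0-ULS. Suppose that there is $\hat\gamma\in\mathcal K_\infty$ such that for all $r,\varepsilon>0$ and $s\ge0$ there is $\tau$ with
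$$|x|\le r,\ \|d\|\le s\quad\Longrightarrow\quad\min_{t\le\tau}|\phi_p(t,x,d)|\le\varepsilon+\hat\gamma(s).\tag{8}$$
Then $\Sigma_p$ is ISS.

*Proof.* (i) Given $\varepsilon>0$, choose $\delta\in(0,\varepsilon]$ and $\tau>0$ such that zero-input solutions with $|x|\le\delta$ are bounded by $\varepsilon/2$ and have norm at most $\delta/2$ at time $\tau$. By Lemma 1, sufficiently small inputs change these solutions by at most $\delta/2$ on $[0,\tau]$. The perturbed solutions are thus bounded by $\varepsilon$ and return to the ball of radius $\delta$ at time $\tau$. Iteration gives ULS.

(ii) The case $s=0$ of (8) and 0-ULS imply 0-UAS, hence ULS. By Theorem 1, it remains to prove ULIM.

Fix $r,\varepsilon>0$ and put $s_k=\hat\gamma^{-1}(k\varepsilon/2)$. If $\hat\gamma(\|d\|)\ge r$, the ULIM inequality holds at $t=0$. Otherwise, the least $k\ge0$ with $s_k\ge\|d\|$ satisfies
$$k\le 2r/\varepsilon+1,\qquad \varepsilon/2+\hat\gamma(s_k)\le\varepsilon+\hat\gamma(\|d\|).$$
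Take the largest of the finitely many times given by (8) for the triples $(r,\varepsilon/2,s_k)$. This last step is the argument of [3, Proposition 13]. ∎

### B. Superposition of distant solutions

**Lemma 3.** Let $q_n\in P$ and $z_n\in Z$, with $z_n\rightharpoonup0$. Then $\Lambda_{q_n}(t,z_n)\rightharpoonup0$ for every $t$. If $w_n=\phi_{q_n}(\cdot,z_n)$ exist and are uniformly bounded on $[0,\tau]$, then $\langle w_n(t),a\rangle\to0$ uniformly on $[0,\tau]$, for every $a\in X$.

*Proof.* By the subsequence principle, we may assume that $q_n$ converges. Write $z_n=(x_n,d_n)$. We have $T(t)x_n\rightharpoonup0$ and
$$\langle(T*B_{q_n}d_n)(t),a\rangle=\int_0^t\langle d_n(\sigma),B_{q_n}^*T(t-\sigma)^*a\rangle\,d\sigma\to0,$$
because the second factors converge in $L^2([0,t],D)$.

Consider the truncated Picard iteration from Lemma 1, started at the zero function. It converges to $w_n$ uniformly in $n$ and $t$. The retraction $\pi$ multiplies vectors by scalars in $[0,1]$, so it preserves weakly null sequences. By locality, dominated convergence and induction, each iterate is weakly null at each time as $n\to\infty$. Hence $w_n(t)\rightharpoonup0$. The same argument applies to $\Lambda_{q_n}(\cdot,z_n)$, which is uniformly bounded on $[0,\tau]$ because $(z_n)$ is bounded in $H$.

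Finally, $|w_n(t+h)-T(h)w_n(t)|=O(h^{1-\alpha}+h^{1/2})$ uniformly in $n$ and $t$. Since $T^*$ is strongly continuous, the functions $\langle w_n(\cdot),a\rangle$ are equicontinuous. Their convergence is therefore uniform. ∎

**Lemma 4.** Let $q_n\to q$, and let $z,z_n\in Z$ with $z_n\rightharpoonup0$. Suppose that $\xi=\phi_q(\cdot,z)$ and $w_n=\phi_{q_n}(\cdot,z_n)$ exist and are uniformly bounded on $[0,\tau]$. Then $\phi_{q_n}(\cdot,z+z_n)$ exists on $[0,\tau]$ for large $n$, and uniformly on this interval,
$$|\phi_{q_n}(t,z+z_n)|^2-|\xi(t)|^2-|w_n(t)|^2\to0.$$

*Proof.* Write $z=(x,d)$. The defect of $\xi+w_n$ for $\Sigma_{q_n}$ and $z+z_n$ is $\max_{t\le\tau}|(T*f_n)(t)|$, where
$$f_n=F_{q_n}(\xi+w_n)-F_{q_n}(w_n)-F_q(\xi)+(B_{q_n}-B_q)d.$$
These functions are uniformly bounded. They tend to zero almost everywhere by Lemma 3, locality and continuity in $q$. By Lemma 1, $\phi_{q_n}(\cdot,z+z_n)-\xi-w_n\to0$ uniformly. Since $\xi([0,\tau])$ is compact, Lemma 3 also gives $\langle\xi(t),w_n(t)\rangle\to0$ uniformly. ∎

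Superposing many small solutions reproduces the linear dynamics at a fixed norm. This makes the conditions on $S_p$ necessary.

**Lemma 5.** (i) If $\Sigma_p$ is 0-UAS, then $S_p$ is quasi-compact.

(ii) If $\Sigma_p$ is invariant and ULIM, then $S_p$ is exponentially stable.

*Proof.* Let $w_n\rightharpoonup0$ with $|w_n|\le1$, and suppose that $|S_p(t)w_n|\ge a(t)\ge0$ for all $n$ and $t\in[0,\tau]$. We claim that for all $\rho,\varepsilon>0$ there is $x$ with
$$|x|\le\rho,\qquad|\phi_p(t,x,0)|\ge\tfrac12\rho\,a(t)-\varepsilon\quad(t\le\tau).\tag{9}$$
Put $\theta=\rho/(2\sqrt m)$. By (5), for a sufficiently large integer $m$,
$$|\phi_p(t,\theta w_n,0)-\theta S_p(t)w_n|\le\frac{\varepsilon}{2\sqrt m}\qquad\text{for all $n$ and $t\le\tau$}.$$
Using Lemma 4, choose $n_1,\dots,n_m$ successively so that $x=\theta\sum_iw_{n_i}$ satisfies $|x|\le\rho$ and
$$|\phi_p(t,x,0)|^2\ge\sum_{i=1}^m|\phi_p(t,\theta w_{n_i},0)|^2-\varepsilon^2/4\qquad(t\le\tau).$$
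The bound on $|x|$ can be met because $m\theta^2=\rho^2/4$ and $w_n\rightharpoonup0$. The two displayed estimates imply (9).

(i) Choose $\rho,\tau>0$ with $|\phi_p(\tau,x,0)|\le\rho/8$ for $|x|\le\rho$. Let $Q_n$ be finite-rank orthogonal projections increasing strongly to $I$. If $S_p$ is not quasi-compact, then $\|S_p(\tau)(I-Q_n)\|\ge1$ for all $n$. Thus there are unit vectors $w_n\in\ker Q_n$ with $|S_p(\tau)w_n|\ge1/2$, and $w_n\rightharpoonup0$. Take $a(\tau)=1/2$ and $a=0$ elsewhere. Then (9) with $\varepsilon<\rho/8$ gives a contradiction.

(ii) Choose $\tau>0$ such that every zero-input solution with $|x|\le1$ reaches norm at most $1/4$ by time $\tau$. For a unit vector $y$, apply (9) with $\rho=1$, $w_n=g_ny$, $g_n\to\infty$ and $a(t)=|S_p(t)y|$. Letting $\varepsilon\to0$ gives $\min_{t\le\tau}|S_p(t)y|\le1/2$. So the norm of every linear orbit is halved within time $\tau$. Iterating, we obtain
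$$\|S_p(t)\|\le2^{1-t/\tau}\sup_{\sigma\le\tau}\|S_p(\sigma)\|.$$
If the halving times of an orbit accumulate, the orbit is zero from then on, and the bound still holds. ∎

### C. Decomposition of trajectories

Let $S_p$ be quasi-compact, with $M,\lambda,\Pi$ as in (4). If $g_n\to\infty$ and $g_np\to q$, then $|S_q(t)x|=\lim_n|S_p(t)g_n^{-1}x|$ and $\Pi g_n^{-1}x\to0$. Therefore
$$\|S_q(t)\|\le Me^{-\lambda t},\qquad q\in P_\infty.\tag{10}$$

**Proposition 4.** *Let $S_p$ be quasi-compact, and let $\Sigma_p$ and its limit systems be forward complete. Let $z_n=(x_n,d_n)$ satisfy $|x_n|\le r$ and $\|d_n\|\le s$. Suppose that either $p_n=p$ for all $n$, or $p_n\in P_\infty$ for all $n$.*

*Then, along a subsequence, the solutions $\phi_{p_n}(\cdot,z_n)$ are uniformly bounded on each compact interval. Moreover, there are data $z^j=(x^j,d^j)$ and parameters $q^j$, $j\ge0$, with $q^0=\lim p_n$ and $q^j\in P_\infty$ for $j\ge1$, such that*
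$$\sum_j|x^j|^2\le r^2,\qquad\sum_j|d^j(t)|^2\le s^2\quad\text{a.e.},\tag{11}$$
*and, for every $t\ge0$,*
$$\limsup_n|\phi_{p_n}(t,z_n)|^2\le\sum_{j\ge0}|\phi_{q^j}(t,z^j)|^2+M^2\Big(re^{-\lambda t}+\frac{bs}{\lambda}\Big)^2.\tag{12}$$
*In particular, $\Sigma_p$ is BRS, and the limit systems are BRS with common bounds.*

*Proof.* Fix an orthonormal basis $(e_k)_{k\ge1}$ of $H$ and put
$$N(z)=\sup_{g\in G}\sum_{k\ge1}2^{-k}|\langle gz,e_k\rangle_H|.$$

**Step 1: data with small $N$ evolve almost linearly.** We claim that for $\rho,\tau,\varepsilon>0$ there is $\delta>0$ such that, for all $q\in P$ and $z\in Z$,
$$|z|_H\le\rho,\ N(z)\le\delta\quad\Longrightarrow\quad\max_{t\le\tau}|\phi_q(t,z)-\Lambda_q(t,z)|\le\varepsilon.\tag{13}$$
Existence on $[0,\tau]$ is part of the claim.

Take any $q_n\in P$ and $y_n\in Z$ with $|y_n|_H\le\rho$ and $N(y_n)\to0$. The functions $\eta_n=\Lambda_{q_n}(\cdot,y_n)$ are uniformly bounded on $[0,\tau]$. For every sequence $(g_n)$ we have $g_ny_n\rightharpoonup0$, so Lemma 3 gives
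$$g_n\eta_n(t)=\Lambda_{g_nq_n}(t,g_ny_n)\rightharpoonup0.$$
Thus $(\eta_n(t))$ is vanishing for each $t$. By subcriticality, $T*(F_{q_n}(\eta_n)-L_{q_n}\eta_n)\to0$ uniformly. The defect of $\eta_n$ therefore tends to zero, and Lemma 1 proves the claim.

**Step 2: extraction of profiles.** Put $z_n^{-1}=z_n$. For $j=0,1,\dots$ we choose $g_n^j\in G$, pass to a subsequence on which the following limits exist, and define a remainder:
$$g_n^jp_n\to q^j,\qquad g_n^jz_n^{j-1}\rightharpoonup z^j,\qquad z_n^j:=z_n^{j-1}-(g_n^j)^{-1}z^j.$$
For fixed $j$, the remainders $z_n^j=(x_n^j,d_n^j)$ are bounded in $Z$. The choices will ensure that
$$g_n^j(g_n^i)^{-1}\to\infty\quad(0\le i<j),\qquad g_n^iz_n^j\rightharpoonup0\quad(0\le i\le j).\tag{14}$$

Let $g_n^0$ be the identity. For $j\ge1$, first pass to a subsequence on which $N(z_n^{j-1})$ converges, say to $\mu_j$.

If $\mu_j>0$, let $g_n^j$ attain the supremum defining $N(z_n^{j-1})$ up to $o(1)$. Then $|z^j|_H\ge\mu_j$. The first part of (14) follows. Otherwise $g_n^j=g\,g_n^i$ along a subsequence, for some fixed $g$ and $i<j$, and the induction hypothesis would give $z^j=0$.

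If $\mu_j=0$, every choice gives $z^j=0$. Since $G$ is infinite, we can choose $g_n^j$ satisfying the first part of (14).

In both cases, the second part of (14) follows from
$$g_n^iz_n^j=g_n^iz_n^{j-1}-g_n^i(g_n^j)^{-1}z^j.$$
Pass to a diagonal subsequence. Taking $i=0$ in (14) shows that $z_n^j\rightharpoonup0$, and that $q^j\in P_\infty$ for $j\ge1$.

Let $E(x,d)$ denote either $|x|^2$ or $\int_0^\infty\theta(\sigma)|d(\sigma)|^2d\sigma$, where $0\le\theta\in L^1(\mathbb R_+)$. These quadratic forms are $G$-invariant. Expanding the square at each extraction gives
$$E(z_n)=\sum_{i=0}^jE(z^i)+E(z_n^j)+o(1),\qquad n\to\infty.\tag{15}$$
Since $\theta$ is arbitrary, (11) follows. We also obtain $\sum_j|z^j|_H^2\le r^2+s^2$, so $\mu_j\to0$, and $\limsup_n|z_n^j|_H\le r+s$.

**Step 3: the linear remainder.** Use (15) with $\theta(\sigma)=e^{-\lambda(t-\sigma)}\mathbf 1_{[0,t]}(\sigma)$. The Cauchy–Schwarz inequality gives $\limsup_n\int\theta|d_n^j|\le s/\lambda$. Also $\limsup_n|x_n^j|\le r$. Consequently,
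$$\limsup_n|\Lambda_{p_n}(t,z_n^j)|\le M\big(re^{-\lambda t}+bs/\lambda\big).\tag{16}$$
For $p_n\in P_\infty$, this follows from (10). For $p_n=p$, use (4) and note that $\Pi\Lambda_p(t,z_n^j)\to0$ by Lemma 3.

**Step 4: reassembly.** Fix $\tau,\varepsilon>0$, and take $\delta$ from (13) with $\rho=r+s+1$. Choose $J$ with $\mu_{J+1}<\delta$. For large $n$, the solutions $\phi_{p_n}(\cdot,z_n^J)$ are then uniformly bounded on $[0,\tau]$ and within $\varepsilon$ of $\Lambda_{p_n}(\cdot,z_n^J)$.

For $j=J,J-1,\dots,0$, apply Lemma 4 to the parameters $g_n^jp_n$ and the decomposition $g_n^jz_n^{j-1}=z^j+g_n^jz_n^j$. Each application supplies the boundedness needed for the next. By covariance, uniformly on $[0,\tau]$,
$$|\phi_{p_n}(t,z_n)|^2=\sum_{j=0}^J|\phi_{q^j}(t,z^j)|^2+|\phi_{p_n}(t,z_n^J)|^2+o(1).$$
This proves boundedness. Using (16) and letting $\varepsilon\to0$ gives (12).

If one of the BRS assertions failed, there would be bounded data whose solutions have maxima tending to infinity on a fixed interval. This contradicts boundedness along a subsequence. ∎

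### D. From the asymptotic gain to uniform hitting times

In this subsection, conditions (a) and (c) of Theorem 2 hold, and $\gamma$ denotes the common gain. The first lemma bounds the energy of a bounded trajectory of a limit system by the energy of its input.

**Lemma 6.** For every $R>0$ there are $h=h(R)>0$ and $C(R)>0$ with the following property. Let $q\in P_\infty$, and let $\xi=\phi_q(\cdot,x,d)$ satisfy $|\xi(t)|\le R$ for $t\ge t_0$. Then, for all $m\in\mathbb N$,
$$\int_{t_0}^{t_0+mh}|\xi|^2\,dt\le C(R)\Big(|\xi(t_0)|^2+\int_{t_0}^{t_0+mh}|d|^2\,dt\Big).\tag{17}$$

*Proof.* By (10), estimate (7) holds for all $q\in P_\infty$. We first show that all zero-input solutions of limit systems with $|x|\le R$ reach norm at most $\delta_0$ within a common time $\tau$.

Otherwise there are $p_n\in P_\infty$ and $|x_n|\le R$ with $|\phi_{p_n}(t,x_n,0)|>\delta_0$ on $[0,n]$. Proposition 4 with $s=0$ gives
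$$\delta_0^2\le\sum_j|\phi_{q^j}(t,x^j,0)|^2+M^2R^2e^{-2\lambda t},\qquad t\ge0.$$
Each summand tends to zero by AG. By (7) and (11), all but finitely many are bounded by $M_0^2|x^j|^2$. The right-hand side therefore tends to zero, a contradiction.

Choose $h>\tau$ with $M_0e^{-\lambda_0(h-\tau)}\le1/2$. Considering $|x|\le\delta_0$ and $|x|>\delta_0$ separately, we get
$$|\phi_q(h,x,0)|\le|x|/2,\qquad|x|\le R,\ q\in P_\infty.$$
By Proposition 4, these solutions have a common bound on $[0,h]$.

Put $t_k=t_0+kh$, $a_k=|\xi(t_k)|$ and $c_k=\int_{t_k}^{t_{k+1}}|d|\,dt$. On $[t_k,t_{k+1}]$, compare $\xi$ with the zero-input solution starting at $\xi(t_k)$, and also with the zero function. Lemma 1 gives a constant $\kappa_1$, depending only on $R$, such that
$$a_{k+1}\le a_k/2+\kappa_1c_k,\qquad\max_{[t_k,t_{k+1}]}|\xi|\le\kappa_1(a_k+c_k).$$
Hence $a_{k+1}^2\le a_k^2/2+2\kappa_1^2c_k^2$, and summation yields
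$$\sum_{k<m}a_k^2\le2a_0^2+4\kappa_1^2\sum_{k<m}c_k^2.$$
Since $c_k^2\le h\int_{t_k}^{t_{k+1}}|d|^2dt$, estimate (17) follows. ∎

To sum (17) over infinitely many profiles, we need a common settling time. The next lemma obtains it from AG.

**Lemma 7.** Let $q^j\in P_\infty$ and $z^j=(x^j,d^j)$, $j\ge1$, satisfy (11). Then there is $t_0$ such that
$$|\phi_{q^j}(t,z^j)|\le\gamma(s)+1\qquad\text{for all }j\ge1,\ t\ge t_0.$$

*Proof.* Put $R=\gamma(s)+1$ and suppose that the claim fails. Each single trajectory is eventually bounded by $R$, so violations occur for distinct indices at times tending to infinity. Also $|z^j|_H\to0$ by (11). After discarding profiles and relabelling, we may assume that
$$|\phi_{q^k}(t_k,z^k)|>R,\qquad t_k\to\infty,\qquad\sum_k|z^k|_H<\infty.$$
Put $\sigma_k(t)=\big(\sum_{i\le k}|d^i(t)|^2\big)^{1/2}\le s$. Starting with $y^0=0$, we construct data $y^k\in Z$, with input components $v^k$, such that
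$$
\begin{gathered}
|v^k(t)|\le\sigma_k(t)\ \text{ a.e.},\qquad |y^k-y^{k-1}|_H\le|z^k|_H+2^{-k},\\
|\phi_p(t_i,y^k)|>R\quad(1\le i\le k).
\end{gathered}\tag{18}
$$

Given $y^{k-1}$, choose $g_n\to\infty$ with $g_np\to q^k$, and put $\tilde y_n=y^{k-1}+g_n^{-1}z^k$. By covariance, $|\phi_p(t,g_n^{-1}z^k)|=|\phi_{g_np}(t,z^k)|$. Thus (6) and Lemma 4 give, uniformly on compact intervals,
$$|\phi_p(t,\tilde y_n)|^2\to|\phi_p(t,y^{k-1})|^2+|\phi_{q^k}(t,z^k)|^2.$$
The limit exceeds $R^2$ at $t_1,\dots,t_k$.

The input $\tilde v_n$ of $\tilde y_n$ satisfies
$$|\tilde v_n(t)|^2\to|v^{k-1}(t)|^2+|d^k(t)|^2\le\sigma_k(t)^2\quad\text{a.e.}$$
Retract $\tilde v_n(t)$ radially onto the ball of radius $\sigma_k(t)$. The change in the input is uniformly bounded and tends to zero almost everywhere. Hence the data change by $o(1)$ in $H$, and by Lemma 1 the solution changes by $o(1)$ on compact intervals. For large $n$, the modified data satisfy (18), and we call them $y^k$.

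By (18), $y^k$ converges in $H$ to some $y$, whose input has essential supremum at most $s$. Lemma 1 with $\eta=\phi_p(\cdot,y)$ gives $\phi_p(t_i,y^k)\to\phi_p(t_i,y)$ for each $i$. So $|\phi_p(t_i,y)|\ge\gamma(s)+1$ for all $i$. This contradicts AG of $\Sigma_p$. ∎

**Proposition 5.** *Under conditions (a) and (c) of Theorem 2, property (8) holds for some $\hat\gamma\in\mathcal K_\infty$.*

*Proof.* Put $R(s)=\lceil\gamma(s)\rceil+1$ and
$$\Gamma(s)=\gamma(s)^2+C(R(s))\,s^2+(Mbs/\lambda)^2.$$
This function is locally bounded, and $\Gamma(s)\to\Gamma(0)=0$ as $s\to0$. Choose $\hat\gamma\in\mathcal K_\infty$ with $\hat\gamma^2\ge\Gamma$.

Suppose that (8) fails for some $r,\varepsilon,s$. Then there are $z_n=(x_n,d_n)$ with $|x_n|\le r$, $\|d_n\|\le s$ and $|\phi_p(t,z_n)|>\varepsilon+\hat\gamma(s)$ on $[0,n]$. Apply Proposition 4 and write $\xi^j=\phi_{q^j}(\cdot,z^j)$. For every $t\ge0$,
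$$(\varepsilon+\hat\gamma(s))^2\le|\xi^0(t)|^2+\sum_{j\ge1}|\xi^j(t)|^2+M^2\big(re^{-\lambda t}+bs/\lambda\big)^2.\tag{19}$$

Take $t_0$ from Lemma 7. Lemma 1 with $\eta=0$ shows that $|\xi^j(t_0)|=O(|z^j|_H)$ as $j\to\infty$. Hence $W:=\sum_{j\ge1}|\xi^j(t_0)|^2$ is finite. Sum (17) over $j\ge1$, with $R=R(s)$, and use (11):
$$\int_{t_0}^{t_0+mh}\sum_{j\ge1}|\xi^j(t)|^2\,dt\le C(R(s))\,(W+mh\,s^2).$$
By AG, $\limsup_{t\to\infty}|\xi^0(t)|\le\gamma(s)$. Averaging (19) over $[t_0,t_0+mh]$ and letting $m\to\infty$ therefore gives
$$(\varepsilon+\hat\gamma(s))^2\le\Gamma(s)\le\hat\gamma(s)^2,$$
a contradiction. ∎

This completes the proofs of Theorems 2 and 3.

## V. Characterization of ISS for PDEs and networks

**Example 1 (wave and reaction–diffusion equations).** On $\mathbb R^3$, consider
$$y_{tt}+a\,y_t-\Delta y+c_0y+\sum_{i=1}^mc_i|y|^{k_i-1}y=\chi\,d,\qquad1<k_i<3.\tag{20}$$
The coefficients $a,c_0,\dots,c_m,\chi$ are bounded, uniformly continuous functions of the space variable, with no sign conditions.

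Take $X=Y=H^1\times L^2$ and $D=L^2$. Let $T$ be the group of $y_{tt}=\Delta y-y$, and let $G=\mathbb Z^3$ act by translations. Let $P$ be the closure of the translates of the coefficient list under locally uniform convergence. It is compact by the Arzelà–Ascoli theorem.

Assumption 1 and the covariance identities are clear. Continuity in $q$ follows from dominated convergence. The other conditions can be checked term by term. For the linear terms, only preservation of weakly null sequences needs comment. It holds because the products of a fixed $L^2$ test function with the coefficients from $P$ form a compact subset of $L^2$.

For $\psi(y)=|y|^{k-1}y$, Hölder's inequality gives, on every measurable set $\Omega$,
$$\|\psi(u)-\psi(v)\|_{L^2(\Omega)}\le k\big(\|u\|_{L^{2k}}+\|v\|_{L^{2k}}\big)^{k-1}\|u-v\|_{L^{2k}(\Omega)}.$$
Since $2<2k<6$, the Sobolev embedding yields regularity, with derivative zero at the origin.

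Let $w_n\rightharpoonup0$ in $H^1$. By Rellich's theorem, $w_n\to0$ in $L^{2k}_{\rm loc}$. Thus $\psi(w_n)$ is bounded in $L^2$ and tends to zero in $L^2_{\rm loc}$. It is therefore weakly null, also after multiplication by uniformly bounded coefficients. Furthermore,
$$\|\psi(u+w_n)-\psi(u)-\psi(w_n)\|_{L^2(\Omega)}\le C\min\{\|w_n\|_{L^{2k}(\Omega)},\|u\|_{L^{2k}(\Omega)}\}.$$
Applying this to a large ball and to its complement proves locality.

If $(w_n)$ is vanishing in $H^1$, Rellich's theorem shows that its $L^2$ norms on unit balls tend to zero uniformly in the centre. Lions' lemma [10, Lemma I.1] states that a bounded sequence in $H^1(\mathbb R^3)$ with this property tends to zero in $L^r$ for $2<r<6$. Hence $\psi(w_n)\to0$ in $L^2$, which is subcriticality.

Theorem 2 therefore applies to (20), and Theorem 3 applies if the coefficients are $\mathbb Z^3$-periodic. In particular, *for constant coefficients with $a,c_0>0$, equation (20) is ISS if and only if it is forward complete and AG.*

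The same estimates verify the assumptions for
$$y_t-\Delta y+c_0y+\sum_{i=1}^mc_i|y|^{k_i-1}y=d,$$
with the heat semigroup, $X=D=H^1$, $Y=L^2$ and $\alpha=1/2$.

**Example 2 (heterogeneous networks).** Let $I\subset\mathbb Z^\nu$ be finite, and consider
$$\dot x_i=f_i\big((x_{i+l})_{l\in I}\big)+b_id_i,\qquad i\in\mathbb Z^\nu,$$
with states in $X=Y=\ell^2(\mathbb Z^\nu,\mathbb R^k)$ and input values in $D=\ell^2(\mathbb Z^\nu,\mathbb R^m)$. Assume that the matrices $b_i$ are uniformly bounded, $f_i\in C^1$ and $f_i(0)=0$. Assume also that the derivatives $f_i'$ are uniformly bounded and equicontinuous on each bounded set.

Take $A=0$ and $G=\mathbb Z^\nu$. The shifts of $(f_i,b_i)_i$ have compact closure $P$ in the product topology, where the $f_i$ carry the $C^1_{\rm loc}$ topology. Assumption 1, covariance and regularity follow directly.

A weakly null sequence $(w_n)$ tends to zero in each coordinate, and so does the bounded sequence $F_{q_n}(w_n)$. The $i$-th component of the splitting error is bounded by
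$$C\min\big\{|(x_{i+l})_{l\in I}|,\ |(w_{n,i+l})_{l\in I}|\big\}.$$
Dominated convergence gives locality. A vanishing sequence tends to zero in $\ell^\infty$, so equicontinuity of the $f_i'$ gives subcriticality.

Thus Theorem 2 characterizes ISS for all such networks. It also identifies the obstruction in [3, Example 2], whose subsystems are
$$\dot x_k=-x_k+x_k^2y_k-k^{-2}x_k^3,\qquad\dot y_k=-y_k.$$
Index them over $\mathbb Z$ by $k=|i|+1$. The limit system lacks the term $-k^{-2}x_k^3$ and is not forward complete.

## VI. Counterexamples

All examples in this section have $B_q=0$.

**Example 3 (the condition on the linearization is needed).** The heat equation on $L^2(\mathbb R)$ is invariant and satisfies Assumptions 1 and 2 with $F=0$. It is contractive and every solution tends to zero, but it is not exponentially stable. So (c) cannot be removed from Theorem 2, and 0-UAS cannot be replaced by 0-ULS in Theorem 3.

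The remaining examples are systems on $\ell^2$ of the form
$$\dot x_i=-x_i+a_i(x)\frac{2x_i^3}{1+x_i^4},\tag{21}$$
where the functions $a_i:\ell^2\to[0,1)$ are 1-Lipschitz. We write $e_i$ for the unit vectors.

The linearization of (21) is exponentially stable. Each $|x_i(t)|$ is nonincreasing, so the system is forward complete, ULS and UGB, and its orbits are relatively compact. On the closure of an orbit, each $a_i$ is bounded away from $1$. Hence every coordinate tends to zero, and dominated convergence gives AG.

Suppose that there is a bounded sequence $(x^n)$ with $|x^n|\ge1$ along which the right-hand side of (21) tends to zero. By Gronwall's inequality, the solutions starting at $x^n$ stay close to $x^n$ for arbitrarily long times. Then (21) is not ISS.

**Example 4 (the limit systems are needed).** On $\ell^2(\mathbb Z)$, take $a_i=1-2^{-|i|}$ and $x^n=e_n$. The assumptions hold by Example 2, and the system itself satisfies all conditions of Theorem 2. Its limit system has the equilibrium $e_0$ and is not AG.

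**Example 5 (subcriticality is needed).** On $\ell^2(\mathbb Z^2)$, take $a_{(i,j)}=1-2^{-|j|}$ and $x^n=e_{(0,n)}$. Let $G=\mathbb Z$ shift the first index. The system is invariant and satisfies every assumption except subcriticality. It has property (ii) of Theorem 3 but is not ISS.

**Example 6 (locality is needed).** On $\ell^2(\mathbb Z)$, let all $a_i$ equal
$$a(x)=\sup_{j\ne l}\max\big\{0,\ 1-|j-l|^{-1}-|x-e_j-e_l|\big\}.$$
This function is shift-invariant and 1-Lipschitz. A term in the supremum can exceed $1/2$ only if $x_j,x_l>1/2$, which holds for finitely many pairs. Hence $a(x)<1$. Since $a(e_0+e_n)\to1$, we may take $x^n=e_0+e_n$. The system is invariant and satisfies every assumption except locality. Again (ii) holds and ISS fails.

## VII. Conclusion and relation to previous results

For local, subcritical semilinear systems on Hilbert spaces with additive inputs, Theorem 2 replaces the hypotheses ULIM and BRS of [3] by conditions on individual trajectories of the system and its limit systems, together with a spectral condition on the linearization. The criterion is necessary and sufficient.

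For forward complete invariant systems in this class, Theorem 3 shows that AG ∧ 0-UAS implies ISS. Thus the implications from ISS down to AG ∧ 0-UAS in [3, Figure 2], which are strict in general, become equivalences. For these systems, ULS and BRS are also redundant in (2).

The results do not extend to the whole abstract class of [3], as Section VI shows. We do not know whether AG can be weakened to LIM in Theorem 2, or equivalently in the invariant case, whether UGB can be removed from Theorem 3(iv). Inputs that enter nonlinearly or through unbounded operators are not covered.
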